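# Privacy-preserving Inference of a Common Mean Difference from Partitions with Unknown Heterogeneous Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\epsilon,\delta)$-differentially private inference of a mean difference $\theta$ from $P$ independent partition-level differences whose variances are unknown and unequal. We construct a private confidence interval that has finite-sample coverage whenever the differences are symmetric about $\theta$. For Gaussian differences, its length is bounded by an explicit function of the variances and $\epsilon$.

Suppose the error probability $\beta$ is polynomially small in $P$, $\beta^3\le\delta\le\epsilon\beta$, and the variances lie in a known, possibly exponentially wide range. Then the length is optimal for every variance distribution, up to a constant factor in the number of partitions. The comparison is with any private estimator that knows the distribution from which the variances are independently drawn.

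Some bound on the variances is necessary when $\epsilon\le1/5$ and $\delta\le1/(200P^2)$. If the standard deviations can differ by a factor $S$, even an error comparable to the largest of them requires a number of partitions that grows with the iterated logarithm of $S$.

Finally, for bounded symmetric unimodal errors of unknown shape, the constant factor becomes $\min\{P^{1/6},1+\epsilon\sqrt P\}$. This is sharp up to logarithms of $P$, $1/\beta$ and the grid resolution.

**keywords**: differential privacy, group mean difference, heterogeneous partitions, adaptive estimation, confidence interval, interior point problem

## 1 Introduction

### 1.1 Background

Liu, Zhou, Li, Honaker and Shen (2023) compare two groups of zero-inflated right-skewed outcomes under differential privacy (DP). They partition the data, take the difference of the group means in each partition, and censor these differences at private quantiles. Their theory assumes that all differences have the same variance.

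Natural partitions, such as servers or markets, seldom satisfy this assumption. Section 3.8 of their paper notes two resulting difficulties. The trimmed and winsorized means lose their justification, and the sensitivity of the weighted likelihood depends on prior bounds for the variances.

We consider the general form of this problem, in which each partition has its own unknown variance. Most of the information may then lie in a small, unidentified set of precise partitions. Using that information appears to conflict with DP, which limits the influence of any small set. We ask how accurate a private method can be, and whether it needs variance bounds at all.

### 1.2 Our Contributions

Our benchmark is a function $D(r)$ that measures how well a private test with a known error distribution can distinguish $\theta=r$ from $\theta=-r$.

*First*, we compute $D$ up to absolute constants for Gaussian errors with any distribution of variances (Theorem 5).

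*Second*, we give a private interval that attains this benchmark without knowing the variances and without a bound on $\theta$ (Theorem 6). Its coverage needs only independence and symmetry. Under normality, in the high-confidence regime described in the abstract, it loses only a constant factor in the number of partitions. As a consequence, we obtain the private high-confidence minimax rate when only $m$ of the variances are known to be bounded (Corollary 7).

*Third*, we show that unequal variances make fully bound-free private estimation of a Gaussian mean impossible for $\epsilon\le1/5$ and $\delta\le1/(200P^2)$ (Theorem 8). The necessary dependence on the bound is an iterated logarithm, and our interval nearly attains it.

*Finally*, we determine the cost of dropping normality. For bounded symmetric unimodal errors, adaptation costs a factor $\min\{P^{1/6},1+\epsilon\sqrt P\}$ up to logarithms (Theorem 9). The lower bound also applies to non-private estimators.

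### 1.3 Related Work

Without privacy, estimation of a common mean with unknown variances is studied by Chierichetti et al. (2014), Pensia et al. (2022) and Devroye et al. (2023). For the model with $m$ bounded variances, Liang and Yuan (2020) prove lower bounds. Compton and Valiant (2024) match them up to polylogarithmic factors by comparing counts on the two sides of a candidate mean. Han et al. (2026) treat the variances as draws from an unknown distribution, a viewpoint we also use.

The closest work is Compton and Valiant (2025). They use counts in reflected intervals to nearly attain the non-private two-point testing bound for symmetric log-concave mixtures. They also show, with randomized step densities, that this bound is not nearly attainable for all symmetric unimodal densities. We borrow both ideas. Their work does not involve privacy, and to our knowledge the sharp exponent $1/6$ has not appeared before.

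Canonne et al. (2019) characterize private testing of two known distributions through clamped likelihood ratios. Our function $D$ is a form of their quantity, and Lemma 4 follows their argument. McMillan et al. (2022) use such tests as a benchmark for estimation, chiefly in one-parameter families. Cummings et al. (2022) allow users to hold different amounts of data, so that precision is tied to sample size. Here nothing observed identifies the precision of a partition.

For equal variances, Karwa and Vadhan (2018) obtain $(\epsilon,\delta)$-DP Gaussian intervals with no bound on either parameter. Our localization step follows their plan of finding a scale and then a histogram bin. Theorem 8 shows that their conclusion fails for unequal variances. It uses the lower bound of Bun et al. (2015).

Section 2 collects the DP tools. Section 3 presents the methods, Section 4 states the results, and Section 5 discusses limitations. Proofs are in the supplementary materials.

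## 2 Preliminaries

Throughout, $P\ge2$, $0<\epsilon\le1$ and $0<\beta,\delta\le1/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The iterated logarithm is $\log^*$.

### 2.1 Differential privacy

**Definition 1** (Dwork et al., 2006a,b). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr(\mathcal M(\mathbf z)\in E)\le e^\epsilon\Pr(\mathcal M(\mathbf z')\in E)+\delta$$
for every event $E$ and all inputs that differ in one entry. The case $\delta=0$ is called $\epsilon$-DP.

Privacy parameters add under composition. For inputs that differ in at most $k$ entries, group privacy gives the parameters $k\epsilon$ and $\min\{k,1/\epsilon\}e^{k\epsilon}\delta$.

The *exponential mechanism* samples an output with probability proportional to $\exp\{-\epsilon u/(2\Delta)\}$, where the loss $u$ has sensitivity $\Delta$. It is $\epsilon$-DP (McSherry and Talwar, 2007).

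The *stable histogram* is an $(\epsilon,\delta)$-DP release of the counts of $P$ entries in countably many bins. With probability $1-\beta$, all its errors are at most $C\epsilon^{-1}\log\{P/(\beta\delta)\}$ (see Vadhan, 2017).

### 2.2 Private interior points

An interior point of a list is a value between its minimum and maximum, inclusive. We use two results for lists from an ordered set of size $X$.

**(IP1)** An $(\epsilon,\delta)$-DP mechanism finds an interior point with probability $1-\beta$ from
$$C\epsilon^{-1}\min\Big\{\log\frac X\beta,\ \log^*X\cdot\log^2\frac{\log^*X}{\beta\delta}\Big\}$$
entries. The first bound is achieved by the exponential mechanism for the median. The second is due to Cohen et al. (2023).

**(IP2)** If a $(1/5,1/(50n^2))$-DP mechanism finds an interior point of every list of $n$ entries with probability $3/4$, then $n\ge c\log^*X$ (Bun et al., 2015).

## 3 Methods

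### 3.1 Problem Setting

Let $z_i$ be the difference of the two group means in partition $i$, for $i=1,\dots,P$. Each individual's outcome enters one $z_i$, so a mechanism that is DP in $\mathbf z$ protects individuals. We use three increasingly strong conditions.

**Condition 1 (symmetry).** The $z_i$ are independent and each is symmetric about $\theta$.

**Condition 2 (unimodality).** Condition 1 holds and each $z_i-\theta$ has a density that is nonincreasing in $|x|$. We write $f$ for the sum of these $P$ densities.

**Condition 3 (normality).** $z_i=\theta+\sigma_i\xi_i$, where $\xi_i\sim\mathcal N(0,1)$ and $\sigma_i>0$. The $\sigma_i$ may be fixed or random, and all the $\sigma_i$ and $\xi_i$ are independent.

For independent outcomes, Condition 1 holds exactly if the two groups in each partition have equal size and their distributions differ by the shift $\theta$. This includes the hypothesis of no treatment effect, for any zero inflation, skewness and partition size.

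### 3.2 A censored reflection statistic

For nonnegative arguments define
$$h(d,M)=d\min\{d/M,\epsilon\},\qquad q(a,b)=h(|a-b|,a+b),$$
with $h(0,0)=0$. Thus $q$ is a chi-squared term whose relative imbalance is censored at $\epsilon$.

Let $K=\lceil\log_2P\rceil$ and $J=2K+1$. Put $a_0=1$ and $a_k=1+2^{k-K-1}$ for $1\le k\le J$. For a candidate value $t$ and a scale $r>0$, let
$$X_k^\pm(t,r)=\#\{i:\ \pm(z_i-t)\in(ra_{k-1},ra_k]\}.$$
The evidence against symmetry about $t$ is
$$T(t)=\sup_{r>0}\sum_{k=1}^Jq\big(X_k^+(t,r),X_k^-(t,r)\big).$$

When $r=|t-\theta|$, the cells on one side of $t$ are dyadic cells next to $\theta$. A single choice of $r$ therefore collects evidence from all variance scales.

### 3.3 Privacy-preserving interval on a grid

**Algorithm 1.** The inputs are $\mathbf z,\epsilon,\beta$ and a grid $t_1<\dots<t_M$.

1. Set $\tau=100\log(PM/\beta)$ and $V_k=\inf_{t\le t_k}T(t)$. Put $t_0=-\infty$, $V_0=\infty$ and $V_{M+1}=-\infty$.
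2. Draw $k\in\{0,\dots,M\}$ with probability proportional to $e^{-u_k/24}$, where $u_k=\max\{0,2\tau-V_k,V_{k+1}-2\tau\}$. Set $\hat\theta_-=t_k$.
3. Obtain $\hat\theta_+$ by the mirror image of these steps. Release $[\hat\theta_-,\hat\theta_+]$.

The counts are constant on the faces of an arrangement of $O(PJ)$ lines in the $(t,r)$ plane. The number of arithmetic operations is therefore polynomial in $P$ and $M$.

### 3.4 Privacy-preserving choice of the grid

The next algorithm takes a number $S\ge16$, intended to satisfy $1/S\le\sigma_i\le S$. A wrong value affects neither privacy nor coverage.

Let $\Gamma=20P^2/\beta$, and let $\mathcal X$ be the set of integers of absolute value at most $\log_2(4\Gamma S)$. Put
$$m_0=6\lceil C_1\epsilon^{-1}\log\{P/(\beta\delta)\}\rceil$$
for a large absolute constant $C_1$. Let $m_1$ be the number of entries that (IP1) requires on $\mathcal X$ with parameters $(\epsilon/9,\delta/9,\beta/10)$. Set $\bar m=2(m_0+m_1+1)$.

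**Algorithm 2.** If $P\le\bar m$, release $\mathbb R$. Otherwise proceed as follows.

1. Sort the gaps between consecutive order statistics as $\gamma_{(1)}\le\dots\le\gamma_{(P-1)}$. Clip the values $\lceil\log_2\gamma_{(k)}\rceil$, $m_0<k\le m_0+m_1$, to $\mathcal X$. Apply (IP1) to them in random order, obtaining $y$, and set $\hat s=2^y$.
2. Run an $(\epsilon/3,\delta/2)$ stable histogram with bins of width $\Gamma^2\hat s$. Let $\hat c$ be the left endpoint of a bin with the largest released count. If no count is positive, release $\mathbb R$.
3. Set $\rho=\hat s/(8\Gamma P^2)$. Run Algorithm 1, with $\epsilon/3$ in place of $\epsilon$, on the grid $\{\hat c+k\rho:|k|\le\lceil8\Gamma^6P^2\rceil\}$.

### 3.5 Errors of unknown shape

A unimodal density can carry its information in small jumps at unknown places. We use half of the data to find these places and the other half to test.

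**Algorithm 3.** Assume $|z_i|\le R$. Fix a resolution $\rho\le R$ such that $R/\rho$ is a power of two, and let $\ell_R=\log\{PR/(\beta\rho)\}$.

1. Assign each observation to the first or second half by a fair coin. For each half, release all counts in the binary tree of grid intervals of $[-R,R]$. Use Laplace noise of scale $2/\epsilon$ times the number of levels (Dwork et al., 2010). The noisy count of a grid interval is obtained from the dyadic decomposition of its intersection with $[-R,R]$.
2. Form candidate sets. Every grid interval is a candidate. Further candidates are indexed by a grid point $a$, positive multiples $e\le w\le P^3R$ of $\rho$, and a positive integer $\tau\le P^3$:
   - Let $C_k=(a+(k-1)w,a+kw]$ for $k\ge1$, and $C_0=\emptyset$.
   - Mark $k=1$. Mark $k\ge2$ if the first-half noisy count of $C_{k-1}$ exceeds that of $C_{k+2}$ by at least $\tau$.
   - Let $A^0$ be the union of $C_{k-1},\dots,C_{k+2}$ over marked $k$. The candidate is $A=A^0\cup(A^0-e)$.
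3. For a grid point $t$ and a candidate $A\subset(t,\infty)$ with $k_A$ components, let $\tilde X,\tilde X'$ be the second-half noisy counts of $A$ and $2t-A$. With a large absolute constant $C_2$, reject $t$ if some candidate satisfies
$$\tilde X-\tilde X'>C_2\Big\{\sqrt{\ell_R(\tilde X+\tilde X')_+}+\ell_R^2\sqrt{k_A}/\epsilon\Big\}.$$
4. The lower endpoint is the largest rejected $t$, or $-R$ if none is rejected. Obtain the upper endpoint symmetrically from the same noisy counts.

## 4 Theoretical Analysis

### 4.1 The testing benchmark

Under Condition 2, define
$$D(r)=\int_0^\infty q\big(f(x-r),f(x+r)\big)\,dx,\qquad\omega(L)=\inf\{r>0:D(r)\ge L\},$$
with $\inf\emptyset=\infty$. The function $D$ is nondecreasing and at most $\epsilon P$. Taking $k$ independent copies of the design multiplies $D$ by $k$. A constant factor inside $\omega$ thus corresponds to a constant factor in the number of partitions.

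**Lemma 4 (lower bound).** Let the errors be i.i.d. with known density $f/P$. Suppose an $(\epsilon,\delta)$-DP estimator has error less than $r$ with probability at least $1-\beta$ at both $\theta=r$ and $\theta=-r$. Then
$$D(r)\ge\frac1{18}\Big(\log\frac1{\beta+\delta/\epsilon}-5\Big).$$

Under Condition 3, this is the experiment in which the standard deviations are drawn independently from their pooled distribution.

### 4.2 Gaussian partitions with unknown variances

For $j\in\mathbb Z$, define
$$n_j=\sum_i\Pr(2^j\le\sigma_i<2^{j+1}),\qquad N_j=\sum_{l\ge j}2^{j-l}n_l,\qquad d_j(r)=n_j\min\{1,r2^{-j}\}.$$

**Theorem 5 (explicit form of the benchmark).** Under Condition 3, for every $r>0$,
$$D(r)\asymp I(r):=\sum_j\min\Big\{\frac{d_j(r)^2}{N_j},\ \epsilon\,d_j(r)\Big\}.$$

A shift by $r$ displaces about $d_j(r)$ observations of scale $2^j$. They are hidden among about $N_j$ observations, many of which may come from noisier partitions. Sampling error limits their contribution to $d_j^2/N_j$, and privacy limits it to $\epsilon d_j$. The smaller limit applies separately at each scale.

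For $0<m<P$, let $s(m)$ be the smallest power of two with $\sum_i\Pr\{\sigma_i\le s(m)\}\ge m$. Put $\ell=\log(P/\beta)$ and
$$\ell_*=\log\frac P{\beta\delta}+\min\Big\{\log\log S,\ \log^*S\cdot\log^2\frac{\log^*S}{\beta\delta}\Big\}.$$
By (IP1), $\bar m\le C\ell_*/\epsilon$.

**Theorem 6 (privacy, coverage and length).**

1. Algorithm 1 is $\epsilon$-DP and Algorithm 2 is $(\epsilon,\delta)$-DP.
2. Under Condition 1, each covers $\theta$ with probability at least $1-\beta$.
3. Assume Condition 3, $1/S\le\sigma_i\le S$ and $P>\bar m$. With probability at least $1-\beta$, the interval of Algorithm 2 covers $\theta$ and has length at most
$$2\omega(C\ell)+s(\bar m)/P^2.$$
This quantity is at most $3\omega(C'\ell_*)$ for an absolute constant $C'$.

Suppose now that
$$\beta\le\min\{1/P,10^{-4}\},\qquad\beta^3\le\delta\le\epsilon\beta,\tag{1}$$
and $\log S\le1/\beta$. Then the length is at most $3\omega(C\log(1/\beta))$. Lemma 4 rules out error below $\omega(c\log(1/\beta))$, even when the variance distribution is known. This is the optimality stated in the abstract. Outside this regime, $S$ and $\delta$ affect the length only through $s(\bar m)/P^2$.

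**Corollary 7 (only $m$ variances bounded).** Assume (1) and $C\ell/\epsilon\le m\le P$. Consider Condition 3 with any $\theta\in\mathbb R$ and any fixed $\sigma_i$, at least $m$ of which are at most 1. The smallest error that an $(\epsilon,\delta)$-DP estimator can guarantee with probability $1-\beta$ is, up to absolute constants,
$$\Big(\frac{P\ell^3}{m^4}\Big)^{1/6}+\Big(\frac{P\ell^3}{m^4}\Big)^{1/2}+\frac{\ell}{\epsilon m}.$$

The other $P-m$ partitions can greatly increase the sampling terms, but the privacy term does not depend on them.

### 4.3 Necessity of a variance bound

**Theorem 8 (no bound-free estimator).** Let $\epsilon\le1/5$, $\delta\le1/(200P^2)$, $A\ge1$ and $S\ge B:=(40AP)^2$. Assume Condition 3. Suppose an $(\epsilon,\delta)$-DP estimator satisfies
$$\Pr\big(|\hat\theta-\theta|\le A\max_i\sigma_i\big)\ge0.9$$
for all $\theta\in[0,1]$ and all fixed $\sigma_i\in[1/S,1]$. Then
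$$1+\epsilon P\ge c\log^*\lfloor\log S/\log B\rfloor.$$
In particular, no such estimator works for all $\sigma_i\in(0,1]$, however large $P$ is.

Conversely, Theorem 6 and Lemma 12 below give error $C\max_i\sigma_i$ once $P\ge C\ell_*/\epsilon$. For fixed $\epsilon\le1/5$ and $\delta=P^{-3}/200$, the required number of partitions is therefore $\log^*S$, up to powers of $\log\log^*S$.

### 4.4 The cost of an unknown shape

**Theorem 9 (symmetric unimodal errors).** Let $\Lambda=\min\{P^{1/6},1+\epsilon\sqrt P\}$.

1. Algorithm 3 is $\epsilon$-DP. Under Condition 2 and $|z_i|\le R$, with probability at least $1-\beta$ it covers $\theta$ and has length at most
$$C\max\{\omega(C\ell_R^4\Lambda),\,P\rho\}.$$
2. Let $P$ be sufficiently large and $\epsilon\ge P^{-1/2}$. For every estimator, private or not, there are a symmetric unimodal density on $[-4,4]$ and a value $|\theta|\le1$ with the following properties. With i.i.d. errors from this density,
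$$\Pr\big(|\hat\theta-\theta|\ge c/\sqrt P\big)\ge1/4,$$
whereas $\omega(L)\le CL/(\Lambda\sqrt P)$ for all $0<L\le c\Lambda$.

By part 2, the factor $\Lambda$ in part 1 cannot be reduced by any power of $P$. Normality is therefore essential to the sharp guarantee of Theorem 6. When $\epsilon\le P^{-1/2}$, however, an unknown unimodal shape costs only logarithmic factors.

## 5 Discussion

Unknown heterogeneous variances are compatible with optimal private inference for Gaussian partitions. The step that achieves this is to censor the imbalance between reflected cells. Unlike a cutoff on the observations, this censoring does not require a choice of variance scale.

The results have several limits.

- Finite-sample coverage requires symmetry. It is not guaranteed when treatment changes the shape of the outcome distribution.
- The lower bound for a given variance distribution concerns independent draws from it. We do not prove it for each fixed list of variances in random order.
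- At a fixed confidence level, our Gaussian upper and lower bounds differ by logarithmic factors in the number of partitions.
- The constants are not optimized, and we report no numerical study.

# Supplementary Materials: Proofs

### Elementary properties

Both $h$ and $q$ are homogeneous of degree one. For $a\ge b$, $q(a,b)$ increases in $a$ and decreases in $b$. Substituting $y=x-r$ gives
$$D(r)=\int_{-r}^\infty q\big(f(y),f(y+2r)\big)\,dy\le\epsilon\int_{-r}^rf.\tag{2}$$
The first integral shows that $D$ is nondecreasing. Comparing the integrand at $y$ and $-y$ shows that at least half of it comes from $y>0$. We also use $2yf(y)\le P$ for $y>0$.

**Lemma 10.**

1. $q$ is $3\epsilon$-Lipschitz in each argument.
2. $h(\int d,\int M)\le4\int h(d,M)$ for nonnegative functions $d\le M$, and likewise for sums.
3. $q(a',b')\le4q(a,b)+8(\sqrt a-\sqrt{a'})^2+8(\sqrt b-\sqrt{b'})^2$.
4. If $b\le\min\{a,1\}$, then $q(a,b)\ge\epsilon a/3-1$.

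*Proof.* (1) Put $v=(a-b)/(a+b)$. Where $|v|<\epsilon$, $\partial_aq=2v-v^2$. Where $|v|>\epsilon$, $|\partial_aq|=\epsilon$.

(2) If half of $\int d$ lies on $\{d>\epsilon M\}$, then $\int h\ge\frac\epsilon2\int d$. Otherwise apply Cauchy–Schwarz on the complement.

(3) Put $u=|\sqrt a-\sqrt b|$, $v=\sqrt a+\sqrt b$ and $\phi=\min\{u,\sqrt{\epsilon uv}\}$. Then $\phi^2\le q\le2\phi^2$. On the convex set $0\le u\le v$, the gradient of $\phi$ has norm at most 1. Hence $\phi$ is $\sqrt2$-Lipschitz in $(\sqrt a,\sqrt b)$, which gives the claim.

(4) This is trivial for $a<3$. Otherwise $a-b\ge2a/3$ and $(a-b)/(a+b)\ge1/2$. ∎

### Proof of Lemma 4

Write $D=D(r)$ and $p_\pm(x)=f(x\mp r)/P$. The set $E=\{|p_+-p_-|\le\epsilon(p_++p_-)/2\}$ is symmetric about zero. Define $\tilde p_\pm=p_\pm$ on $E$ and $\tilde p_\pm=(p_++p_-)/2$ elsewhere. By symmetry, both are densities.

Since $\int_{\mathbb R}q(p_+,p_-)=2D/P$,
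$$\mathrm{TV}(p_\pm,\tilde p_\pm)=\tfrac14\int_{E^c}|p_+-p_-|\le\frac D{\epsilon P},\qquad\mathrm{KL}(\tilde p_+\|\tilde p_-)\le\int_E\frac{(p_+-p_-)^2}{p_-}\le\frac{8D}P.$$

Use the sign of the estimator as a test. By the Bretagnolle–Huber inequality, it errs with probability at least $e^{-8D}/4$ under one of the laws $\tilde p_\pm^{\otimes P}$.

Couple that law coordinatewise and maximally with the corresponding $p_\pm^{\otimes P}$. The number $Y$ of disagreements satisfies $\mathbb Ee^Y\le e^{2D/\epsilon}$. So $Y$ exceeds $(10D+3)/\epsilon$ with probability at most $e^{-8D}/20$. Group privacy now gives
$$e^{-8D}/5\le e^{10D+3}(\beta+\delta/\epsilon).\qquad∎$$

### Proof of Theorem 5

Call $[2^j,2^{j+1})$ class $j$, and let $f_j$ be its contribution to $f$. Write $\alpha_j=\min\{1,r2^{-j}\}$ and $d_j=n_j\alpha_j$, so that $I=\sum_jh(d_j,N_j)$. For the $\mathcal N(0,\sigma^2)$ density,
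$$\varphi_\sigma(y+2r)=\varphi_\sigma(y)e^{-2r(y+r)/\sigma^2}.\tag{3}$$

*Upper bound on $D$.* For $y>-r$, put $g_j(y)=f_j(y)-f_j(y+2r)\ge0$. Then $\int_{-r}^\infty g_j=\int_{-r}^rf_j\le d_j$. With $u=|y|2^{-j}$, Eqn (3) and the form of the Gaussian density give
$$g_j\le2(1+u)\alpha_jf_j,\qquad f_j\le n_j2^{-j}e^{-u^2/8},\qquad f\ge c(N_j-n_j)2^{-j}e^{-u^2/8}.$$
Use $f\ge f_j$ if $n_j\ge N_j/2$, and use the last inequality otherwise. In both cases,
$$\frac{g_j}{\sqrt f}\le C\frac{d_j}{\sqrt{N_j}}\psi_j,\qquad\psi_j(y)=2^{-j/2}(1+u)e^{-u^2/16}.$$

For $j\le l$ we have $\int\psi_j\psi_l\le\|\psi_j\|_1\|\psi_l\|_\infty\le C2^{(j-l)/2}$. Therefore every set $\mathcal J$ of classes satisfies
$$\int_{-r}^\infty\frac{(\sum_{j\in\mathcal J}g_j)^2}f\le C\sum_{j\in\mathcal J}\frac{d_j^2}{N_j}.$$
Take $\mathcal J=\{j:d_j\le\epsilon N_j\}$. Apply $h(a+b,M)\le2\epsilon a+4b^2/M$ with $a=\sum_{j\notin\mathcal J}g_j$ and $b=\sum_{j\in\mathcal J}g_j$. Integrating gives $D\le CI$.

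*Lower bound on $D$.* For a cell $Y\subset(0,\infty)$, put $\lambda^+=\int_Yf(y)\,dy$ and $\lambda^-=\int_Yf(y+2r)\,dy$. Let $Y=(s,2s]$ with $s$ in class $j$, and let $m=\int_Y\sum_{l\le j}f_l$.

Class $j$ alone gives $m\ge cn_j$. Classes above $j$ put mass at most $N_j$ on $Y$. For classes at most $j$, the exponential in (3) is at most $e^{-r2^{-j}/2}\le1-\alpha_j/3$ on $Y$. Hence
$$q(\lambda^+,\lambda^-)\ge h\big(\alpha_jm/3,\,2m+2N_j\big)\ge c\,h(d_j,N_j),\tag{4}$$
because the middle expression increases in $m$. Sum over $s=r2^k$, $k\in\mathbb Z$, and apply Lemma 10(2) in each cell. This gives $I\le CD$. ∎

### Proof of Theorem 6

We need two lemmas.

**Lemma 11.** Under Condition 3, with probability at least $1-\beta/10$,
$$T(t)\ge cD(|t-\theta|)-C\ell\qquad\text{for all }t\ne\theta.$$

*Proof.* By symmetry it suffices to treat $t=\theta-r$. Let $\lambda_k^\pm$ be the expectation of $X_k^\pm(t,r)$. These are the quantities $\lambda^\pm$ above for the cell $(0,r2^{-K}]$ and the cells $(r2^k,r2^{k+1}]$, $-K\le k<K$. Put $Q(r)=\sum_kq(\lambda_k^+,\lambda_k^-)$.

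*Expected counts.* Eqn (4) accounts for all classes except two groups.

- Classes with $2^j>r2^{K-1}$ contribute at most $\sum n_jr^24^{-j}\le4$ to $I$.
- Classes with $2^{j+1}\le r2^{-K}$ contribute at most $\epsilon m$, where $m$ is their total mass. In the first cell, $\lambda_1^+\ge m/3$ and $\lambda_1^-\le r2^{-K}f(2r)\le1$. Lemma 10(4) gives $\epsilon m\le9q(\lambda_1^+,\lambda_1^-)+9$.

Together with Theorem 5, this yields $Q(r)\ge cD(r)-C$.

*Observed counts.* Define
$$H(r)^2=\sum_{k,\pm}\Big(\sqrt{X_k^\pm}-\sqrt{\lambda_k^\pm}\Big)^2.$$
Lemma 10(3) gives $T(t)\ge Q(r)/4-2H(r)^2$. It remains to bound $H$ uniformly in $r$.

Each count has variance at most its mean, so $\mathbb EH(r)^2\le2J$. Let $\mathbf z'$ be an independent copy of the sample. Let $W(r)$ be the vector with coordinates $(X-X')/\sqrt{X+X'}$ over the $2J$ cells, where $0/0=0$.

Suppose $H(r)>x\ge2\sqrt J$ for some $r$. At that $r$, the copy has $H'(r)\le2\sqrt J$ with conditional probability at least $1/2$. The triangle inequality then gives
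$$\Pr\{\sup_rH(r)>x\}\le2\Pr\{\sup_r\|W(r)\|>x-2\sqrt J\}.$$

Condition on the unordered pairs $\{z_i,z_i'\}$. Every cell boundary is $\theta$ plus a fixed multiple of $r$. So at most $CPJ$ assignments of the $2P$ points to cells occur.

For a fixed assignment, $\langle v,W\rangle$ is a Rademacher sum whose squared coefficients total at most $2\|v\|^2$. Thus $\mathbb Ee^{\langle v,W\rangle}\le e^{\|v\|^2}$. Averaging over a Gaussian $v$ with independent coordinates of variance $1/4$ gives $\mathbb Ee^{\|W\|^2/8}\le2^J$. Since $J\le C\log P$, a union bound with $x=C\sqrt\ell$ finishes the proof. ∎

**Lemma 12.** Assume Condition 3 and $\sum_i\Pr(\sigma_i\le1)\ge m>0$. Then
$$D(r)\ge c\min\{\epsilon m\min(1,r),\ \Psi(r)\},\qquad\Psi(r)=(m^4/P)^{1/3}\min\{r^2,r^{2/3}\}.$$

*Proof.* It suffices to bound $I$. Put $a=\min(1,r)$ and $b=\sum_{l\ge1}n_l2^{-l}$. We have $\sum_{j\le0}N_j\le2\sum_{j\le0}n_j+2b$ and $\sum_jN_j\le2P$. Lemma 10(2) yields
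$$I\ge c\,h(am,m+b),\qquad I\ge c\,h\Big(\sum_jd_j,\,P\Big).\tag{5}$$

If $r\le1$, then $\sum_jd_j\ge r(m+b)$. The claim follows from (5), because $\max\{m^2/x,x^2/P\}\ge(m^4/P)^{1/3}$ for all $x>0$.

Now let $r>1$. If $b\le m$, the first bound in (5) gives $I\ge c\epsilon m$. For $b>m$ there are two cases.

- Classes with $2^l>r$ carry at least half of $b$. Then $\sum_jd_j\ge rb/2$. Use (5) and $\max\{m^2/b,r^2b^2/P\}\ge\Psi(r)$.
- Classes with $1<2^l\le r$ carry at least half of $b$. For them, $N_l\le2^lb$, so $h(d_l,N_l)\ge\epsilon n_l^22^{-l}/b$. Cauchy–Schwarz gives $I\ge\epsilon b/4\ge\epsilon m/4$. ∎

*Privacy.* Replacing one observation changes at most two counts, each by one. By Lemma 10(1), $T$, $V_k$ and $u_k$ have sensitivity at most $6\epsilon$. Each endpoint of Algorithm 1 is therefore $\epsilon/2$-DP.

In Algorithm 2, replacing one observation replaces at most three members of the multiset of gaps. One replacement in a sorted list changes any fixed window of ranks by at most one replacement. By group privacy, step 1 is $(\epsilon/3,\delta/2)$-DP. Composition proves part 1.

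*Coverage.* Given all the $|z_i-\theta|$, the nonzero signs are independent and uniform. As $r$ varies, at most $2P(J+1)$ cell assignments occur. For each assignment, the Gaussian averaging argument above gives
$$\mathbb E\exp\Big\{\frac14\sum_k\frac{(X_k^+-X_k^-)^2}{X_k^++X_k^-}\Big\}\le2^{J/2}.$$
Hence $\Pr\{T(\theta)\ge\tau\}\le2P(J+1)2^{J/2}e^{-\tau/4}\le\beta/30$.

The last index with $V_k\ge2\tau$ has $u_k=0$. The sampled index therefore has $u_k<\tau$, except with probability at most $Me^{-\tau/24}\le\beta/30$. In that case,
$$V_k>\tau,\qquad V_{k+1}<3\tau.\tag{6}$$
If $T(\theta)<\tau$, the first inequality forces $t_k<\theta$. The upper endpoint is treated in the same way. The argument uses only the size of the grid, so it also applies to Algorithm 2. Coverage fails with probability at most $\beta/10$.

*Length on a grid.* In Algorithm 2, $\log M\le C\ell$. Replacing $\epsilon$ by $\epsilon/3$ reduces $D$ by at most a factor 3. By Lemma 11, $T(t)\ge3\tau$ whenever $|t-\theta|>r_*:=\omega(C\ell)$.

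Suppose the grid extends beyond $\theta\pm r_*$. Then (6) gives $t_{k+1}\ge\theta-r_*$, and similarly for the upper endpoint. The length is thus at most $2r_*+2\rho$.

*Localization.* Except with probability $\beta/20$,
$$|z_i-\theta|\le\Gamma\sigma_i,\qquad|z_i-z_k|\ge\max\{\sigma_i,\sigma_k\}/\Gamma\qquad(i\ne k).\tag{7}$$
Any $k$ gaps involve at least $k+1$ observations. Also, the range of the $k+1$ most precise observations contains at least $k$ gaps. Therefore
$$\sigma_{(k+1)}/\Gamma\le\gamma_{(k)}\le2\Gamma\sigma_{(k+1)},$$
and no clipping occurs in step 1.

Chernoff bounds give $\sigma_{(m_0)}>s(m_0/6)/2$ and $\sigma_{(\bar m/2)}\le s(\bar m)$, except with probability $\beta/10$. If (IP1) succeeds, then
$$s(m_0/6)/2<\sigma_{(m_0)}\le\Gamma\hat s,\qquad\hat s\le4\Gamma s(\bar m).$$

So $m_0$ observations lie within $\Gamma^2\hat s$ of $\theta$, and some bin holds at least $m_0/3$. For large $C_1$, the selected bin holds at least two observations, except with probability $\beta/10$. Applying (7) to that pair gives $|\hat c-\theta|\le2\Gamma^4\hat s$.

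Apply Lemma 12 after rescaling by $s(m_0/6)$, with $r=\sqrt P$. For large $C_1$, it gives
$$r_*\le\sqrt P\,s(m_0/6)\le2\sqrt P\,\Gamma\hat s.$$
The grid has radius at least $\Gamma^5\hat s$, so it extends beyond $\theta\pm r_*$. Moreover $2\rho\le s(\bar m)/P^2$. The failure probabilities total less than $\beta$, which proves the first length bound.

Finally, at $r=s(\bar m)/P^2$, Eqn (2) gives $D(r)<\epsilon(\bar m+1)$. Indeed, standard deviations at most $s(\bar m)/2$ have total mass below $\bar m$. The others put mass at most $2Pr/s(\bar m)\le1$ on $[-r,r]$. Hence $s(\bar m)/P^2\le\omega(C\ell_*)$. ∎

### Proof of Corollary 7

For the upper bound, run steps 2 and 3 of Algorithm 2 with $\hat s=1$. Since $m\ge m_0$, the localization argument applies without a bound $S$. The length is at most $2\omega(C\ell)+P^{-2}$, and Lemma 12 gives the stated rate.

For the lower bound, first let $m\le P/4$. Draw the $\sigma_i$ independently, equal to 1 with probability $2m/P$ and to $2^l$ otherwise, for some $l\ge1$. At least $m$ equal 1, except with probability $e^{-m/4}\le\beta$. By Lemma 4 and Theorem 5, an estimator that guarantees error below $r$ requires $I(r)\ge c\ell$ for every $l$.

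With $a=\min(1,r)$ and $b=(P-2m)2^{-l}$,
$$I(r)\le\min\{4m^2a^2/b,\ 2\epsilon mr\}+2b^2r^2/P.$$
Letting $l\to\infty$ gives $r\ge c\ell/(\epsilon m)$. Choosing $b\asymp(m^2a^2P/r^2)^{1/3}$ gives $\Psi(r)\ge c\ell$, which yields the other two terms.

If $m>P/4$, take all $\sigma_i=1$ and use $I(r)\le P\min\{r^2,\epsilon r\}$. ∎

### Proof of Theorem 8

Put $X=\lfloor\log S/\log B\rfloor$, $k=\lfloor1/(5\epsilon)\rfloor$ and $n=\lceil P/k\rceil$. Divide the $P$ indices into $n$ nonempty groups of size at most $k'=\lceil P/n\rceil\le k$.

Given a list $x_1,\dots,x_n\in\{1,\dots,X\}$, proceed as follows.

1. Draw $\theta$ uniformly from $[0,1]$.
2. Generate the observations in group $j$ from $\mathcal N(\theta,B^{-2x_j})$, and run the estimator.
3. Output the integer nearest to $-\log_B|\hat\theta-\theta|$, clipped to $\{1,\dots,X\}$.

By group privacy and $k'n^2\le2P^2$, this mechanism is $(1/5,1/(50n^2))$-DP. Since $A<\sqrt B$, its output is at least $\min_jx_j$ with probability at least $0.9$.

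For the other direction, fix the list. The precision-weighted mean is sufficient for $\theta$. It is Gaussian with standard deviation $v$, where $\min_i\sigma_i/\sqrt P\le v\le1$. Every estimator therefore satisfies
$$\Pr(|\hat\theta-\theta|\le u)\le2u\int\sup_{\theta\in[0,1]}\varphi_v(y-\theta)\,dy\le4u/v.$$
For $u=\min_i\sigma_i/\sqrt B$, this is at most $0.1$. Outside that event the output is at most $\max_jx_j$.

The mechanism thus finds an interior point with probability at least $0.8$. Apply (IP2) and $n\le1+10\epsilon P$. ∎

### Proof of Theorem 9

**Part 1.** Write $\ell$ for $\ell_R$. Privacy follows from the Laplace mechanism and post-processing.

*Concentration and coverage.* There are at most $e^{C\ell}$ tests. Their sets are fixed given the split and the first-half release. Each test uses at most $Ck_A\ell$ distinct Laplace variables of scale at most $C\ell/\epsilon$. With probability $1-\beta/4$, the noise in every test is at most $C\ell^2\sqrt{k_A}/\epsilon$.

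If $t\ge\theta$, each observation is at least as likely to fall in $2t-A$ as in $A$. Apply Hoeffding's inequality given which observations fall in the union. For large $C_2$, no such $t$ is rejected, outside an event of probability $\beta/4$. The same holds for the upper endpoint.

Translate so that $\theta=0$. For $t<0$, put
$$g(y)=f(y)-f(y-2t),\qquad\Sigma=\int_Ag.$$
Every observation contributes nonnegatively to $g$ on $(t,\infty)$. A Chernoff bound for the coin flips, over all $t$ and all grid intervals, shows that the second half carries at least $\Sigma/4-C\ell k_A$ of $\Sigma$. Bernstein's inequality for the second half then shows that $t$ is rejected whenever
$$\Sigma\ge C\Big\{\Big(\ell\int_Af\Big)^{1/2}+\ell^2\sqrt{k_A}/\epsilon+\ell k_A\Big\}.\tag{8}$$
Also, each grid interval of mass $\lambda$ has first-half noisy count within $C(\sqrt{\lambda\ell}+\ell^2/\epsilon)$ of $\lambda/2$. These statements and their mirror images hold outside a further event of probability $\beta/2$. The rest of the argument is deterministic.

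For a single interval, (8) holds if $h(\Sigma,\int_Af)\ge C\ell^2$.

Let $L=C_3\ell^4\Lambda$ with $C_3$ large, and let $r=2\max\{\omega(L),P\rho\}$. We may assume $r\le R$, which implies $L\le P$. Take a grid point $t\in[-11r,-10r]$. If it lies below the data range, there is nothing to prove for the lower endpoint. Otherwise we show that it is rejected.

Put $N_0=\int_0^{2r}f$. By (2),
$$\epsilon N_0\ge\int_0^\infty q\big(f(y),f(y+2r)\big)\,dy\ge L/2.\tag{9}$$

*Case 1: $N_0\ge C\ell\sqrt P$.* Take for $A$ the entire range to the right of $t$. Then $\Sigma\ge N_0$, so (8) holds. By (9), this case always occurs when $\Lambda=1+\epsilon\sqrt P$. From now on, $\Lambda=P^{1/6}$ and $N_0\le C\ell\sqrt P$.

*Case 2: the range $(0,2r]$ contributes at least $L/4$ to (9).* Put $b=f(4r)$. For $y\in[r/P,2r]$, define $m(y)=\int_0^yf$, and let $Q=\max_yq(m(y),yb)$.

For $y\in[r/P,2r]$, the integrand in (9) is at most $q(f(y),b)\le Q/y$. Since $rb/P\le1$, Lemma 10(4) bounds the integral over $(0,r/P]$ by $3(Q+1)$. Hence $Q\ge cL/\ell$.

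At a maximizing $y$, let $A$ be the smallest grid interval containing $(0,y]$. It lies in $[-y,2y]$. Thus $\int_Af\le3m(y)$ and $\Sigma\ge m(y)-yb$. So $h(\Sigma,\int_Af)\ge Q/3$, and (8) holds.

*Case 3: the range $(2r,\infty)$ contributes at least $L/4$.* Take $f$ right-continuous on $(0,\infty)$. Put $v_k=f(2rk)$ and, when $v_k>0$, $\eta_k=\min\{1-v_{k+2}/v_k,\epsilon\}$. Then
$$\sum_{k\ge1}2r(v_k-v_{k+2})\eta_k\ge L/4.$$
By telescoping, the terms with $rv_k<1$ or $\eta_k<1/P$ total at most 5. Group the others dyadically by $rv_k$ and $\eta_k$. There are at most $C\ell^2$ groups. So some group $\mathcal K$, with $N\le rv_k<2N$ and $\eta\le\eta_k<2\eta$, satisfies
$$\eta G\ge cL/\ell^2,\qquad\eta N\le G\le4N\le2N_0,\qquad\text{where }G=\sum_{k\in\mathcal K}r(v_k-v_{k+2}).\tag{10}$$

Choose the candidate as follows.

- Let $a$ be the last grid point not exceeding $2r\min\mathcal K$, and take $e\in[r,r+\rho]$.
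- Take the smallest grid length $w\ge4r$ for which $M:=Nw/r\ge C_4\ell^2/\eta^2$. Here $C_4$ is a large constant, fixed before $C_3$.
- Take an integer $\tau\in[\eta M/8,\eta M/4]$.

These parameters lie in the permitted ranges, since $N\ge1$, $\eta\ge1/P$ and $L\le P$.

Each cell has mass at most $2M+1$. The extra 1 bounds the part to the left of $2r\min\mathcal K$. Since $\eta\le\epsilon$, every first-half noisy cell count is within $\eta M/64$ of half the mass of the cell.

Let $k\in\mathcal K$ with $2rk\in C_j$, $j\ge2$. The mass of $C_{j-1}$ exceeds that of $C_{j+2}$ by at least $w(v_k-v_{k+2})\ge\eta M$, so $j$ is marked. As the index 1 is always marked, $A^0$ contains $(2rk,2r(k+2)]$ for every $k\in\mathcal K$.

Conversely, if $j\ge2$ is marked, these two masses differ by at least $\eta M/8$. So $f$ drops by at least $\eta N/(8r)$ across $C_{j-1}\cup\dots\cup C_{j+2}$.

Let $\mu=-df$ on $(0,\infty)$, and let $k'\ge k_A$ be the number of marks. For $s\in A^0$, the set $A$ contains $(s-r,s)$. Fubini's theorem gives $\Sigma\ge r\mu(A^0)$. Counting overlaps in the preceding two paragraphs, and using $G\ge\eta N$, gives
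$$\Sigma\ge G/2,\qquad k'\le34\,\Sigma/(\eta N).$$
Also $f(y-2t)\le2N/r$ on $A$, so $\int_Af\le\Sigma+10k'M$.

By (10), both $\Sigma$ and $\eta N$ are at least $cC_3\ell^2$. Since $M\ge\ell^2/\epsilon^2$, Eqn (8) now follows from $G\eta N\ge C\ell^2M$. To verify this, note that $M\le C\max\{N,\ell^2/\eta^2\}$, while (10) gives
$$G\eta\ge cC_3\ell^2,\qquad G\eta^3N\ge\frac{(\eta G)^3}{4G}\ge\frac{cL^3}{\ell^7\sqrt P}=cC_3^3\ell^5.$$

Thus $t$ is rejected in every case. By symmetry, the length is at most $22r$.

**Part 2.** Let $p_0(x)=\frac14\cos^2(\pi x/8)$ on $[-4,4]$, $c_0=1/20$ and $w=1/\lceil P^{1/3}\rceil$. Divide $[1,2]$ into blocks of length $w$. Independently for each block, draw a fair bit $\zeta_k$ and a point $u_k$ uniformly from the middle half of the block. Define
$$p(x)=p_0(x)+\sum_k\zeta_k\psi(|x|-u_k),\qquad\psi(y)=-c_0\,\mathrm{sgn}(y)(w/8-|y|)_+.$$
This is a symmetric unimodal density, since $\int\psi=0$ and $p_0'<-c_0$ on $[1,2]$.

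With probability tending to 1, $p$ has at least $1/(4w)$ downward jumps of height $c_0w/4$ on $[1,2]$. For $r\le P^{-1/2}$, each contributes at least $cPrw\min\{w,\epsilon\}$ to (2). Hence $D(r)\ge c\Lambda\sqrt P\,r$, which gives the bound on $\omega$.

We now compare $\theta=\pm r$, averaging over $p$. Let the statistician observe a Poisson process of intensity $2Pp(x\mp r)$. Reveal its decomposition into the following independent processes:

- one process of intensity $2P\{p_0(x\mp r)-c_0\mathbf 1_{1\le|x|\le2}\}$;
- one process on each block and its mirror image, with intensity $2Pc_0$ plus the perturbation.

The perturbations stay inside their blocks when $r\le w/8$. For the first process, the squared Hellinger distance between the hypotheses is at most $CPr^2$. This holds because $\sqrt{p_0}$ is Lipschitz and $p_0(x\mp r)\ge2c_0$ on the blocks.

For one block and its mirror image, the likelihood ratio against constant intensity $2Pc_0$ is
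$$L_\pm=\tfrac12+\tfrac12\,\mathbb E_u\big[\mathcal E(u\pm r)\,\mathcal E'(u\mp r)\big].$$
Here $\mathcal E(u)$ and $\mathcal E'(u)$ are the likelihood ratios of a perturbation at $u$ on the two sides. They are independent under the reference law, and
$$\mathbb E[\mathcal E(u)\mathcal E(u')]=\exp\Big\{\frac{2P}{c_0}\int\psi(x-u)\psi(x-u')\,dx\Big\}=:\chi(u-u').$$
We have $Pw^3\le1$, and $\psi$ has supremum and total variation $O(w)$. So $\chi$ is bounded by $C$ and is $C/w$-Lipschitz.

Let $s=u-u'$ for independent copies $u,u'$. Expanding the square gives
$$4\,\mathbb E(L_+-L_-)^2=\mathbb E\{\chi(s+2r)-\chi(s-2r)\}^2+\mathbb E\{2\chi(s)^2-\chi(s+2r)^2-\chi(s-2r)^2\}.$$
The first term is at most $Cr^2/w^2$. So is the second, because the triangular density of $s$ has a distributional second derivative of total variation $O(w^{-2})$.

Since $L_\pm\ge1/2$, the squared Hellinger distance for one block is at most $Cr^2/w^2$. Summing over all components gives at most $CPr^2$. For $r=c/\sqrt P$, the total variation distance is therefore at most $0.1$.

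Apply the estimator to $P$ randomly chosen points of the process. Its sign errs with average probability at least $0.45$. The probability of having fewer than $P$ points or fewer than $1/(4w)$ jumps tends to zero. Hence, for some density with at least that many jumps and some $\theta\in\{r,-r\}$, the error is at least $r$ with probability at least $1/4$. ∎
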